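# Optimal Restricted $p$-Isometry Bounds for Partially Sparse Signal Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the restricted $p$-isometry constant $\delta$ of order $tk$ may be if partial $l_p$ minimization is to recover every signal whose sparse part has at most $k$ nonzero entries. Put $\gamma=(1+\delta)/(1-\delta)$. For $p=1$ and $t\ge 3/2$, we show that any fixed $\gamma<\sqrt{t+1}$ suffices for large $k$, and that this bound is sharp when $t\ge18$. For $0<p<1$, the threshold for large $k$ is $t^{1-p/2}+1$, up to an error that tends to zero as $t\to\infty$. We also give an explicit condition valid for every $k$. For integer $t\ge2$ and $p\ge 1/2$ it reads $\gamma<t^{1-p/2}$, and it is the best condition independent of $k$.

## 1. Introduction

In partially sparse signal recovery (PSSR), one observes linear measurements of a vector made of a sparse block and an unrestricted block. Bandeira, Scheinberg and Vicente [1] analyzed this model by projecting out the columns of the unrestricted block. For ordinary sparse recovery by $l_p$ minimization, Chartrand and Staneva [2] introduced the restricted $p$-isometry property ($p$-RIP). It compares the $l_p$ quasinorm of the measurements with the Euclidean norm of the signal.

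Bi, Kong and Xiu [3] combined these two ideas. In terms of the ratio $\gamma=(1+\delta_{tk})/(1-\delta_{tk})$, their main theorem gives exact PSSR when $\gamma<(t-1)^{1-p/2}$. For $p=1$, Cai and Zhang [4] proved that $\gamma<\sqrt t$ suffices for integer $t\ge2$. They worked with low-rank matrices and called the property restricted uniform boundedness. Li and Chen [5] treated matrices with $p\le 1$, again with the bound $(t-1)^{1-p/2}$, and suggested that it could be improved. These are the weakest conditions of this form that we know. For the Euclidean RIP there are sharp bounds and matching counterexamples, due to Davies and Gribonval [6] and Cai and Zhang [7], but they do not determine the $p$-RIP threshold.

We improve the conditions of [3–5] in three ways.

* For all $p\in(0,1]$ and all $k$, the condition $\gamma<\min\{t,(t-1)/c_p\}^{1-p/2}$ suffices, where $c_p<1$ is explicit. For integer $t\ge 1/(1-c_p)$, no larger bound works for all $k$.
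* For $p=1$, $t\ge3/2$ and large $k$, the bound $\sqrt t$ can be replaced by any number below $\sqrt{t+1}$. For $t\ge18$, no number above $\sqrt{t+1}$ works for any $k$.
* For $p<1$ and large $k$, the optimal bound is $t^{1-p/2}+1-o(1)$ as $t\to\infty$.

The first result uses only the triangle inequality, like the earlier proofs. The other two use the fact that $\|\Phi z\|_p^p$ is a sum over the rows of the matrix $\Phi$. We replace the tail of a null vector by a random sparse vector. Its fluctuation has a nearly Gaussian part in each row. We reproduce that part with a much sparser vector, to which the lower isometry bound applies. This accounts for the term $+1$.

Section 2 defines the threshold and collects the tools. Section 3 proves the recovery conditions and then their optimality. Section 4 discusses low-rank matrices and the cases left open.

## 2. Preliminaries

Throughout, $0<p\le1$ and $q=p/2$. Let $A=[A_1,A_2]\in\mathbb R^{M\times N}$, where $A_2\in\mathbb R^{M\times r}$ has full column rank. Given $b=A_1x+A_2y$, the partial $l_p$ minimization problem is
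$$\min\|x'\|_p^p\quad\text{s.t.}\quad A_1x'+A_2y'=b.\tag{1}$$
We say that *recovery of order $k$ holds* if $(x,y)$ is the unique minimizer for every $k$-sparse $x$ and every $y$. Set
$$\Phi=\big(I-A_2(A_2^TA_2)^{-1}A_2^T\big)A_1,\qquad F(z)=\|\Phi z\|_p^p .$$
The function $F$ is even and subadditive.

**Definition 1** (see [2, 3]). The partial restricted $p$-isometry constant $\delta_s$ is the least $\delta$ such that $(1-\delta)\|z\|_2^p\le F(z)\le(1+\delta)\|z\|_2^p$ for all $s$-sparse $z$.

In this notation, the result we improve is the following.

**Theorem 2** ([3, Theorem 6]). *Let $t>2$, with $tk$ an integer. Recovery of order $k$ holds if*
$$\delta_{tk}<\frac{(t-1)^{1-q}-1}{(t-1)^{1-q}+1}.$$

We use the null space criterion of Gribonval and Nielsen [8]; see also [1]. Call a nonzero $h\in\ker\Phi$ a *$k$-obstruction* if $\|h_{S^c}\|_p^p\le\|h_S\|_p^p$ for some $S$ with $|S|\le k$. Recovery of order $k$ fails exactly when a $k$-obstruction exists. Indeed, $x+h$ extends to a feasible pair if and only if $\Phi h=0$, and the extension is unique. If $h\ne0$ and $\|x+h\|_p\le\|x\|_p$, then $h$ is an obstruction with $S=\operatorname{supp}x$. Conversely, an obstruction prevents the unique recovery of $x=-h_S$.

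**Definition 3.** A matrix $\Phi$ is *$(s,\gamma)$-bounded* if
$$\|z\|_2^p\le\|\Phi z\|_p^p\le\gamma\|z\|_2^p\quad\text{for all $s$-sparse }z.$$
For integers $s>k\ge1$, let $\Gamma_p(k,s)$ be the infimum of all $\gamma$ for which some $(s,\gamma)$-bounded matrix, of any size, has a $k$-obstruction.

By rescaling $\Phi$, we see that recovery of order $k$ holds whenever
$$\delta_s<\frac{\Gamma_p(k,s)-1}{\Gamma_p(k,s)+1}.\tag{2}$$
The right side cannot be increased, whatever the value of $r$, since $A=\operatorname{diag}(\Phi,I_r)$ realizes any given $\Phi$ up to zero rows. Our task is therefore to estimate $\Gamma_p(k,s)$.

After permuting the columns, changing their signs and scaling $h$, we may assume that an obstruction satisfies
$$h_1\ge h_2\ge\dots\ge0,\qquad \sum_{i>k}h_i^p\le\sum_{i\le k}h_i^p=k.\tag{3}$$
Then $h_k\le1$, and $\sum_{i\le k}h_i^2\ge k$ by the power mean inequality. We pad $h$ with zeros when needed. We write $h_{\le j}$ and $h_{>j}$ for its restrictions to the indicated indices.

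Let $G$ denote a standard normal variable, and let $m_p=\mathbb E|G|^p$. We need Goldstein's mean central limit theorem [9, Theorem 1.1]. It states that a sum $X=\sum X_i$ of independent centered variables with total variance $\sigma^2>0$ can be coupled with $G$ so that $\mathbb E|X-\sigma G|\le\sigma^{-2}\sum\mathbb E|X_i|^3$. Hence, if $|X_i|\le\tau$ for all $i$, then
$$\big|\,\mathbb E|u+X|^p-\mathbb E|u+\sigma G|^p\big|\le\tau^p\qquad(u\in\mathbb R).\tag{4}$$
This is also trivially true when $\sigma=0$.

Finally, put
$$c_p=\max_{x\ge0}(x^q-x)=(1-q)q^{q/(1-q)}<1,\qquad t_p=\frac1{1-c_p}.$$
Both numbers decrease as $p$ increases. We have $t_1=4/3$ and $t_{1/2}<2$.

## 3. Main Results

Our first lemma is a form of the shifting inequality. Closely related estimates appear in work on the Euclidean RIP; see [10] and [11, Lemma 13].

**Lemma 4.** *Let $\Phi$ be $(s,\gamma)$-bounded, and let $h$ be nonnegative and nonincreasing. For an interval $J=\{j+1,\dots,j+Ls\}$, let $\bar w$ be the average of $h_i^p$ over $J$, and let $\Delta=h_{j+1}^p-h_{j+Ls+1}^p$. Suppose that $\lambda\ge1$, $c\ge0$ and $x^q\le\lambda x+c$ on $[0,1]$. Then*
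$$F(h_J)\le\gamma s^q(\lambda L\bar w+c\Delta).$$

*Proof.* By subadditivity and telescoping, we may take $L=1$, and we relabel so that $j=0$. Write $w_i=h_i^p$. Then
$$w=w_s\mathbf 1_{[1,s]}+\sum_{i<s}(w_i-w_{i+1})\mathbf 1_{[1,i]}.$$
The triangle inequality in $l_{1/q}$ gives
$$s^{-q}\|h_J\|_2^p\le w_s+\sum_{i<s}(w_i-w_{i+1})(i/s)^q\le w_s+\lambda(\bar w-w_s)+c(w_1-w_s).$$
The right side is at most $\lambda\bar w+c\Delta$. ∎

**Theorem 5.** *For all $0<p\le1$ and all integers $s>k\ge1$, with $t=s/k$,*
$$\Gamma_p(k,s)\ge\min\Big\{t,\frac{t-1}{c_p}\Big\}^{1-q}.$$
*In particular, $\Gamma_p(k,s)\ge t^{1-q}$ when $t\ge t_p$.*

*Proof.* Let $\theta=1-1/t$ and $\lambda=\max\{1,c_p/\theta\}^{1-q}$. Then $x^q\le\lambda(x+\theta)$ for $x\ge0$. This is immediate if $\theta\ge c_p$. Otherwise, apply $x^q\le x+c_p$ at the point $c_px/\theta$.

Let $\Phi$ be $(s,\gamma)$-bounded, with an obstruction $h$ as in (3). Lemma 4, applied to the indices above $s$, gives
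$$k^q\le F(h_{\le s})=F(h_{>s})\le\gamma\lambda s^{q-1}\Big(\sum_{i>s}h_i^p+(s-k)h_{s+1}^p\Big)\le\gamma\lambda s^{q-1}k.$$
Thus $\gamma\ge t^{1-q}/\lambda$, which is the assertion. ∎

Since $c_p<1$, this strictly improves Theorem 2 for every $p$, $t$ and $k$.

The next lemma is the main tool for going beyond $t^{1-q}$. Its first step separates a square-integrable part from a rare large part, a classical device in the theory of $L_p$ spaces [12]. Sums over $a$ run over the rows of $\Phi$.

**Lemma 6.** *For each $\eta\in(0,1]$ there is an integer $n_0=n_0(p,\eta)$ with the following property. Let $\Phi$ be $(s,\gamma)$-bounded with $s\ge n_0$. Let $Y$ be a random vector with independent coordinates in $[0,v]$, and put $d^2=\sum_i\operatorname{Var}Y_i$. Each row has a splitting $a=a'+a''$ into disjointly supported parts, depending on $Y$ only through its law, such that the following statements hold with $\sigma_a^2=\operatorname{Var}\langle a',Y\rangle$.*

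*(i) There are $\omega_a\ge0$ with $\sum_a\omega_a\le\gamma(n_0v)^p$ such that, for all real $u$,*
$$\mathbb E|u+\langle a',Y-\mathbb EY\rangle|^p\ge\mathbb E|u+\sigma_aG|^p-\omega_a.$$

*(ii) If $z$ is $(s-n_0)$-sparse and $z_i=0$ whenever $\operatorname{Var}Y_i>0$, then*
$$\sum_a\mathbb E|\langle a,z\rangle+\sigma_aG|^p\ge(\|z\|_2^2+d^2)^q-\eta\gamma d^p-(n_0v)^p.$$

*(iii) If $\mathbb E\|Y\|_0\le s$, then $\mathbb EF(Y)\le\gamma(\mathbb E\|Y\|_2^2)^q+2\gamma v^ps^{q/2}$.*

*Proof.* We begin with (iii). Keep up to $s$ nonzero entries of $Y$ as one block. Divide the remaining $U=(\|Y\|_0-s)_+$ entries into full blocks of size $s$ and one shorter block. This gives
$$F(Y)\le\gamma\|Y\|_2^p+\gamma v^p(Us^{q-1}+U^q).$$
We have $\mathbb EU\le(\operatorname{Var}\|Y\|_0)^{1/2}\le\sqrt s$, so (iii) follows from Jensen's inequality.

For (i) and (ii) we may assume $d>0$. Choose an integer $R\ge2$ with $32R^{-q}\le\eta m_p$, and set $n_0=R^{4R+2}$. Let $I_1,I_2,\dots$ be independent indices with $\mathbb P(I_j=i)=\operatorname{Var}Y_i/d^2$. For a row $a$, write $\xi_j=a_{I_j}$ and $\xi=\xi_1$.

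**Step 1** (a scale for each row). Put $V=(n_0^{-1}\sum_{j\le n_0}\xi_j^2)^{1/2}$, and define $\rho=\rho_a$ by $\rho^p=4\mathbb EV^p$. Let $Z=n_0^{-1/2}\sum_{j\le n_0}G_je_{I_j}$, where the $G_j$ are independent standard normal variables and the $e_i$ are the coordinate vectors. Then $Z$ is $s$-sparse, $\mathbb E\|Z\|_2^2=1$, and $\mathbb E|\langle a,Z\rangle|^p=m_p\mathbb EV^p$. Hence
$$\sum_a\rho_a^p\le4\gamma/m_p.\tag{5}$$
We claim that
$$\mathbb E\,\xi^2\mathbf 1_{\{|\xi|\le\sqrt{n_0}\rho\}}\le4\rho^2,\qquad n_0^{1-q}\,\mathbb E|\xi|^p\mathbf 1_{\{|\xi|>\sqrt{n_0}\rho\}}\le\rho^p.\tag{6}$$
If $\rho=0$, then $\xi=0$ almost surely and (6) is trivial. Otherwise Markov's inequality gives $\mathbb P(V\le\rho)\ge3/4$.

Let $\beta$ be the first expectation in (6). The average of the $n_0$ truncated squares is at most $V^2$. It has mean $\beta$ and variance at most $\rho^2\beta$. If $\beta>4\rho^2$, Chebyshev's inequality yields
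$$3/4\le\rho^2\beta/(3\beta/4)^2<4/9,$$
which is false. This proves the first bound.

For the second, consider the disjoint events on which exactly one prescribed $|\xi_j|$ exceeds $\sqrt{n_0}\rho$. The other variables are independent of $\xi_j$, and with probability at least $3/4$ none of them exceeds this level in modulus. Since $V^p\ge n_0^{-q}|\xi_j|^p$, we get
$$\rho^p/4=\mathbb EV^p\ge\tfrac34n_0^{1-q}\,\mathbb E|\xi|^p\mathbf 1_{\{|\xi|>\sqrt{n_0}\rho\}}.$$
This proves (6).

**Step 2** (a common truncation level). For $1\le j\le R$, let
$$\beta_{a,j}=\mathbb E\,\xi^2\mathbf 1_{\{R^{2j-1}\rho<|\xi|\le R^{2j+1}\rho\}}.$$
By (6), $\sum_j\beta_{a,j}\le4\rho_a^2$. Concavity then gives $R^{-1}\sum_j\beta_{a,j}^q\le2R^{-q}\rho_a^p$. We may therefore fix one $j$ such that
$$\sum_a\beta_{a,j}^q\le2R^{-q}\sum_a\rho_a^p.\tag{7}$$
Put $\ell=R^{4j}\le n_0/R^2$. Let $a'$ retain the entries of $a$ with modulus at most $\sqrt\ell\rho_a/R$, and let $a''=a-a'$.

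The summands of $\langle a',Y-\mathbb EY\rangle$ are bounded by $n_0v\rho_a/R$. So (i) follows from (4) and (5), with $\omega_a=(n_0v\rho_a/R)^p$.

**Step 3** (a sparse test vector). Let $W=\ell^{-1/2}\sum_{i\le\ell}\varepsilon_ie_{I_i}$, with independent uniform signs $\varepsilon_i$. We estimate the entries of $a''$ in the chosen band by the second moment, and its larger entries by subadditivity. By (6),
$$\begin{aligned}\mathbb E|\langle a'',W\rangle|^p&\le\beta_{a,j}^q+\ell^{1-q}\,\mathbb E|\xi|^p\mathbf 1_{\{|\xi|>R\sqrt\ell\rho\}}\\&\le\beta_{a,j}^q+\big(4R^{p-2}+(\ell/n_0)^{1-q}\big)\rho^p\le\beta_{a,j}^q+5R^{p-2}\rho^p.\end{aligned}$$
The variable $d\langle a',W\rangle$ has variance $\sigma_a^2$. Its summands are independent, centered and bounded by $d\rho_a/R$. Therefore (4), (5) and (7) give
$$\mathbb EF(z+dW)-\sum_a\mathbb E|\langle a,z\rangle+\sigma_aG|^p\le d^p\big(R^{-p}+2R^{-q}+5R^{p-2}\big)\frac{4\gamma}{m_p}\le\eta\gamma d^p.\tag{8}$$

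The vector $z+dW$ is $s$-sparse. Its squared norm is always at least $\|z\|_2^2$, and equals $\|z\|_2^2+d^2$ when $I_1,\dots,I_\ell$ are distinct. A repeated index has probability at most
$$\min\{1,(n_0v/d)^2\}\le(n_0v/d)^p.$$
Since $(\|z\|_2^2+d^2)^q-\|z\|_2^p\le d^p$, it follows that
$$\mathbb EF(z+dW)\ge(\|z\|_2^2+d^2)^q-(n_0v)^p.$$
Together with (8), this proves (ii). ∎

We first apply the lemma with $p=1$. The random vector below is a version, with independent coordinates, of the sparse convex decomposition in [7].

**Theorem 7.** *For every real $t\ge3/2$,*
$$\liminf_{k\to\infty}\Gamma_1(k,\lceil tk\rceil)\ge\sqrt{t+1}.$$
*Thus, for each $\delta<(\sqrt{t+1}-1)/(\sqrt{t+1}+1)$, there is $k_0(t,\delta)$ such that $\delta_{\lceil tk\rceil}\le\delta$ implies recovery of order $k$ whenever $k\ge k_0$.*

*Proof.* Fix $\gamma$. Suppose that for infinitely many $k$ some $(s,\gamma)$-bounded matrix, with $s=\lceil tk\rceil$, has an obstruction $h$ as in (3). We must show that $\gamma\ge\sqrt{t+1}$.

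Fix $\eta\in(0,1]$ and take $n_0$ from Lemma 6. For large $k$, put
$$z=h_{\le s-n_0},\quad g=h-z,\quad \epsilon=\|g\|_\infty,\quad \mu=\frac{\|g\|_1}k,\quad \tau_k=\frac{s-n_0-k}k .$$
The vector $h$ is not $s$-sparse, so $0<\epsilon\le1$. By (3),
$$\mu\le1-\tau_k\epsilon,\qquad\|z\|_2^2\ge k(1+\tau_k\epsilon^2),\qquad\|g\|_2^2\le k\epsilon\mu.$$
Let $v=\max\{\epsilon,\mu/t\}\le1$. Independently for each $i$, let $Y_i=v$ with probability $g_i/v$, and let $Y_i=0$ otherwise. Then
$$\mathbb EY=g,\qquad\mathbb E\|Y\|_0=k\mu/v\le s,\qquad\mathbb E\|Y\|_2^2=kv\mu,\qquad k\mu(v-\epsilon)\le d^2\le k.$$

For each row, $\langle a,g\rangle=-\langle a,z\rangle$. Also, $\langle a'',Y-g\rangle$ is centered and independent of $\langle a',Y-g\rangle$. Jensen's inequality and Lemma 6(i) give
$$\mathbb E|\langle a,Y\rangle|\ge\mathbb E|\langle a,g\rangle+\langle a',Y-g\rangle|\ge\mathbb E|\langle a,z\rangle+\sigma_aG|-\omega_a.$$
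Summing over the rows and using parts (ii) and (iii), we obtain
$$\sqrt{\|z\|_2^2+d^2}\le\gamma\sqrt{kv\mu}+\eta\gamma\sqrt k+2\gamma s^{1/4}+(\gamma+1)n_0.$$
Divide by $\sqrt k$ and pass to a subsequence on which $\epsilon$ and $\mu$ converge. Keep the same letters for the limits, and set $\tau=t-1\ge1/2$. Then $0\le\mu\le1-\tau\epsilon$, $v=\max\{\epsilon,\mu/t\}$, and
$$\sqrt X\le\gamma\sqrt{v\mu}+\eta\gamma,\qquad\text{where } X=1+\tau\epsilon^2+\mu(v-\epsilon)\ge1.\tag{9}$$
We claim that $X\ge(t+1)v\mu$, or equivalently that $1+\tau\epsilon^2\ge\mu(\epsilon+tv)$.

**Case 1** ($v=\mu/t$). Since $\mu\le1-\epsilon/2$, we have $\mu(\epsilon+\mu)\le1-\epsilon^2/4\le1$.

**Case 2** ($v=\epsilon$). Here
$$1+\tau\epsilon^2-(\tau+2)\epsilon\mu\ge1-(\tau+2)\epsilon+\tau(\tau+3)\epsilon^2.$$
This quadratic is positive, because its discriminant $4-8\tau-3\tau^2$ is negative.

The claim follows. Dividing (9) by $\sqrt X$ gives $1\le\gamma/\sqrt{t+1}+\eta\gamma$. Letting $\eta\to0$ finishes the proof. ∎

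For $p<1$, the function $|u|^p$ is not convex. The following inequality takes the place of Jensen's.

**Lemma 8.** *Let $p<1$ and $K=4/(1-p)$. For all real $u_1,\dots,u_L$ and all $\sigma\ge0$,*
$$\sum_{j=1}^L\mathbb E|u_j+\sigma G|^p\ge\Big|\sum_{j=1}^Lu_j\Big|^p+(L-KL^p)\,\mathbb E|\sigma G|^p.$$

*Proof.* Put $m=\mathbb E|\sigma G|^p$. Subadditivity gives $\mathbb E|u+\sigma G|^p\ge|u|^p-m$. We also have $\mathbb E|u+\sigma G|^p\ge m$, because $\mathbb P(|u+\sigma G|\le x)$ is largest at $u=0$.

Let $S=\{j:|u_j|^p>2m/(1-p)\}$. For $x\ge u>0$, concavity gives $(x+u)^p\le x^p+pu^p$. Adding the numbers $|u_j|$, $j\in S$, in decreasing order, we find
$$\sum_{j\in S}|u_j|^p\ge\Big|\sum_{j\in S}u_j\Big|^p+2m(|S|-1).$$
This also holds when $S$ is empty. Use the first lower bound for $j\in S$ and the second for $j\notin S$. The left side of the lemma is then at least $|\sum_{j\in S}u_j|^p+(L-2)m$.

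It remains to note that $|\sum_{j\notin S}u_j|^p\le2mL^p/(1-p)$ and that $2+2L^p/(1-p)\le KL^p$. ∎

**Theorem 9.** *For $0<p<1$ there are constants $C_p$ and $t_0(p)$ such that, for every real $t\ge t_0(p)$ and all $k\ge k_0(p,t)$,*
$$\Gamma_p(k,\lceil tk\rceil)\ge t^{1-q}+1-C_p\,t^{-(1-q)(1-p)/2}.$$

*Proof.* Put $T=t^{1-q}$, $c=(1+c_p)/2<1$ and $\theta=c-c_p>0$. By Taylor's theorem there is $C\ge1$, depending only on $p$, such that
$$(1+x)^{1/q}\le1+x/q+Cx^2\qquad(|x|\le1).\tag{10}$$
Set
$$L=\big\lfloor\sqrt{c\theta T/C}\big\rfloor,\qquad\zeta=(K+3)L^{p-1}.$$
Choose $t_0(p)\ge t_p$ so that $t\ge t_0(p)$ implies $L\ge2$, $\zeta\le1$ and $(1-1/t)(1-1/T)\ge c$.

Let $s=\lceil tk\rceil$, and let $\Phi$ be $(s,\gamma)$-bounded with an obstruction $h$ as in (3). It suffices to prove that $\gamma\ge T+1-\zeta$ for large $k$. Theorem 5 gives $\gamma\ge T$, and we may assume $\gamma\le T+1$.

We claim that every interval $J$ of length $Ls$ satisfies
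$$F(h_J)\le s^q\big[(\gamma-1+\zeta)L\bar w+c\gamma\Delta\big],\tag{11}$$
where $\bar w$ and $\Delta$ are as in Lemma 4.

**Case 1** ($\theta\gamma\Delta\ge L\bar w$). Lemma 4 gives
$$F(h_J)\le\gamma s^q(L\bar w+c_p\Delta)\le s^q[(\gamma-1)L\bar w+c\gamma\Delta].$$

**Case 2** ($\theta\gamma\Delta<L\bar w$). Now $\Delta/\bar w<L/(\theta T)\le c/(CL)\le1$. Put $D^2=\|h_J\|_2^2/L$ and $v=\|h_J\|_\infty$. Average (10) over the points $x_i=h_i^p/\bar w-1$, $i\in J$, which have mean zero and modulus at most $\Delta/\bar w$. Together with the power mean inequality, this gives
$$\bar w\le s^{-q}D^p\le\bar w+C\Delta^2/\bar w\le\bar w+c\Delta/L,\qquad v^p\le2\bar w\le2s^{-q}D^p.\tag{12}$$

Give the indices in $J$ independent uniform labels from $\{1,\dots,L\}$. Let $Y^j$ be the restriction of $h_J$ to the indices with label $j$. These vectors have a common law with independent coordinates, and
$$\mathbb E\|Y^j\|_0\le s,\qquad\mathbb E\|Y^j\|_2^2=D^2,\qquad d^2=(1-1/L)D^2.$$
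Apply Lemma 6 to this law with $\eta=1/(L(T+1))$. For each row,
$$\langle a,Y^j\rangle=u_j+\langle a',Y^j-\mathbb EY^j\rangle,\qquad u_j=\langle a',h_J\rangle/L+\langle a'',Y^j\rangle.$$
The $u_j$ depend only on the labels in $\operatorname{supp}a''$, and $\sum_ju_j=\langle a,h_J\rangle$. Condition on those labels, apply Lemma 6(i) and Lemma 8, and sum over the rows. We get
$$L\,\mathbb EF(Y^1)\ge F(h_J)+L(1-KL^{p-1})\sum_a\mathbb E|\sigma_aG|^p-L\gamma(n_0v)^p.$$
Here $1-KL^{p-1}\ge0$ because $\zeta\le1$. By Lemma 6(ii) with $z=0$, the sum over $a$ is at least $(1-1/L)^2D^p-(n_0v)^p$. Using Lemma 6(iii) and $1/L\le L^{p-1}$, we obtain
$$F(h_J)/L\le\big(\gamma-1+(K+2)L^{p-1}\big)D^p+v^p\big(2\gamma s^{q/2}+(\gamma+1)n_0^p\big).$$
By (12), the last term is at most $L^{p-1}D^p$ once $k\ge k_0(p,t)$. Thus $F(h_J)\le(\gamma-1+\zeta)LD^p$. Since $0\le\gamma-1+\zeta\le\gamma$, the upper bound for $D^p$ in (12) proves (11).

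Now divide the indices above $s$ into consecutive intervals of length $Ls$, and sum (11). The terms $\Delta$ telescope, so
$$k^q\le F(h_{\le s})=F(h_{>s})\le s^{q-1}\Big[(\gamma-1+\zeta)\sum_{i>s}h_i^p+c\gamma s\,h_{s+1}^p\Big].$$
Our choice of $t_0(p)$ gives $c\gamma s\le(\gamma-1)(s-k)$. By (3), the bracket is therefore at most $(\gamma-1+\zeta)k$. Hence $\gamma-1+\zeta\ge(s/k)^{1-q}\ge T$. ∎

We turn to optimality. Let $\psi$ and $\Psi$ be the standard normal density and distribution function, and put
$$f(u)=\tfrac12\big(u+\mathbb E|u+G|\big)=u\Psi(u)+\psi(u).$$

**Lemma 10.** *For every $t\ge18$ there is $u_0>0$ such that*
$$f(u)^2\ge\frac{f(u_0)^2}{t+1}\Big(1+\frac{tu^2}{u_0^2}\Big)\qquad(u\ge0).$$

*Proof.* The function $f/\psi=1+u\Psi/\psi$ increases from $1$ to $\infty$ on $[0,\infty)$. Define $u_0$ by $f(u_0)/\psi(u_0)=t+1$. At $u=1.715$ we have $0.0916<\psi<0.0917$ and $f<1.733$. At this point, therefore, $f/\psi<19$ and $f\psi<0.159<1/(2\pi)$. In particular, $u_0>1.715$.

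Let $\chi(u)=f(u)\Psi(u)/u$. From $f'=\Psi$ we compute
$$u^2\chi'=\psi\,(uf-\Psi)=-(f\psi)',\qquad(uf-\Psi)'=2u\Psi.$$
The increasing function $uf-\Psi$ equals $-1/2$ at $0$ and $\psi(1)$ at $1$. So $\chi$ decreases from $+\infty$ up to some point of $(0,1)$ and increases afterwards. Also, $f\psi$ decreases on $[1,\infty)$. Hence $\beta=f(u_0)\psi(u_0)<1/(2\pi)=f(0)^2$.

By the definition of $u_0$, the assertion says that $D(u)=f(u)^2-\chi(u_0)u^2-\beta$ is nonnegative. We have $D(0)>0$, $D(u_0)=0$ and $D'(u)=2u(\chi(u)-\chi(u_0))$. Thus $D$ first increases, then decreases until $u_0$, and then increases again. It follows that $D\ge0$. ∎

**Theorem 11.** *The following upper bounds hold.*

*(a) For all $s>k\ge1$, $\ \Gamma_p(k,s)\le\min\{s^{1-q},\,(s/k)^{1-q}+1\}$.*

*(b) For all $k\ge1$ and $s\ge18k$, $\ \Gamma_1(k,s)\le\sqrt{s/k+1}$.*

*(c) For fixed $t\ge2$, $\ \limsup_{k\to\infty}\Gamma_p(k,\lceil tk\rceil)\le(3/2)^q\big((t-1)/c_p\big)^{1-q}$.*

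*Proof.* Given $h\neq0$, let $P$ be the orthogonal projection onto $h^\perp$. Suppose that $Qh=0$, $\langle w,h\rangle=0$ and $\alpha_1,\alpha_2\ge0$. Consider
$$H(z)=\alpha_1\|Qz\|_p^p+\alpha_2\,\mathbb E\big|\langle w,z\rangle+\|Pz\|_2G\big|^p.\tag{13}$$
Form a matrix $\Phi$ from the rows of $\alpha_1^{1/p}Q$ and $M'$ further rows $(\alpha_2/M')^{1/p}(w+Pg_j)$, where the $g_j$ are independent standard Gaussian vectors. Then $\Phi h=0$. By the uniform law of large numbers, $\|\Phi z\|_p^p\to H(z)$ uniformly on the unit sphere, almost surely, as $M'\to\infty$.

Consequently, if $\|h_{S^c}\|_p=\|h_S\|_p$ for some $S$ of size $k$, then $\Gamma_p(k,s)\le\sup H/\inf H$. Both extrema are taken over $s$-sparse unit vectors.

For (a) and (b), put $t=s/k$. Use coordinates $z_i$ and $z_{ij}$, where $1\le i\le k$ and $1\le j\le m$, and define
$$h_i=1,\qquad h_{ij}=-m^{-1/p},\qquad(Qz)_{ij}=z_{ij}+m^{-1/p}z_i.$$
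Then $Qh=0$ and $\sum|h_{ij}|^p=\sum|h_i|^p=k$. For a unit vector $z$, let $z_*=k^{-1/2}\sum_{i\le k}z_i$ and $\rho=(1-z_*^2)^{1/2}$. As $m\to\infty$, uniformly over $s$-sparse unit vectors,
$$\|Qz\|_p^p=\|z\|_p^p+o(1),\qquad\|Pz\|_2=\rho+o(1).\tag{14}$$
For the first relation, note that $|(Qz)_{ij}|^p$ equals $|z_{ij}|^p+|z_i|^p/m$ when $z_{ij}=0$. For each of the at most $s$ other pairs $(i,j)$, the two quantities differ by at most $2/m$. The second relation holds because $\sum h_{ij}^2=km^{1-2/p}\to0$.

(a) The choice $H(z)=\|Qz\|_p^p$ gives the bound $s^{1-q}$, since $1\le\|z\|_p^p\le s^{1-q}$. Next take
$$H(z)=k^{q-1}\|Qz\|_p^p+\|Pz\|_2^p=k^{q-1}\|z\|_p^p+\rho^p+o(1).$$
This is at most $t^{1-q}+1+o(1)$.

For a lower bound, let $X=\sqrt k\,z_I$, with $I$ uniform on $\{1,\dots,k\}$. Then $\mathbb EX=z_*$ and $\mathbb EX^2\le1$. Hölder's inequality $(\mathbb E|X|)^{2-p}\le\mathbb E|X|^p\,(\mathbb EX^2)^{1-p}$ gives
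$$k^{q-1}\|z\|_p^p\ge\mathbb E|X|^p\ge|z_*|^{2-p}\ge z_*^2.$$
Since $\rho^p\ge\rho^2$, we have $H(z)\ge1-o(1)$. This proves (a).

(b) Take $u_0$ from Lemma 10 and put $\kappa=u_0/\sqrt t$. For $p=1$ the coordinates of $h$ sum to zero. We may therefore take $w=\kappa k^{-1/2}\mathbf 1$, $\alpha_1=\kappa$ and $\alpha_2=1$ in (13). Write $\Lambda=\|z\|_1/\sqrt k$ and $\lambda=\langle\mathbf 1,z\rangle/\sqrt k$. By (14), $H=H_0+o(1)$, where
$$H_0(z)=\kappa\Lambda+\mathbb E|\kappa\lambda+\rho G|.$$
We have $|\lambda|\le\Lambda\le\sqrt t$ and $\rho\le1$. Since $\mathbb E|u+\rho G|$ is nondecreasing in $|u|$ and in $\rho$,
$$H_0(z)\le u_0+\mathbb E|u_0+G|=2f(u_0).$$
On the other hand, $\Lambda\ge|z_*|+|\lambda-z_*|$. The triangle inequality and Lemma 10 give
$$H_0(z)\ge\kappa|z_*|+\mathbb E|\kappa z_*+\rho G|=2\rho f\Big(\frac{\kappa|z_*|}\rho\Big)\ge\frac{2f(u_0)}{\sqrt{t+1}}\sqrt{\rho^2+z_*^2}=\frac{2f(u_0)}{\sqrt{t+1}}.$$
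The case $\rho=0$ follows by continuity. The ratio of the two bounds is $\sqrt{t+1}$, which proves (b).

(c) Here we use the projection example of Davies and Gribonval [6]. Let $\mu=(t-1)/(1-q)>1$, $m=\lceil\mu k\rceil$ and $s=\lceil tk\rceil$. Let $h$ consist of $k$ ones followed by $m$ entries equal to $(k/m)^{1/p}$, and take $H(z)=\|Pz\|_2^p$. For $s$-sparse unit vectors,
$$1\ge\|Pz\|_2^2\ge\frac{\|h_{>s}\|_2^2}{\|h\|_2^2}\longrightarrow\frac{q\beta}{1+\beta}\qquad(k\to\infty),$$
where $\beta=\mu^{1-1/q}\le(1-q)^{(1-q)/q}\le1/2$. Since $(q\beta)^{-q}=((t-1)/c_p)^{1-q}$, this proves (c). ∎

The examples can also be made underdetermined. The matrix $Q$ already is. In the other cases, append coordinates on which $h$, $w$ and $Q$ vanish; the bounds on $H$ are unchanged. With $n$ columns and all other parameters fixed, the usual net argument and union bound over supports, as in [2], show that $O(\log n)$ random rows approximate (13) on $s$-sparse unit vectors.

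Combining Theorems 5, 7, 9 and 11 gives the following description of the optimal constant in (2).

**Corollary 12.**

*(i) For every real $t\ge18$,*
$$\lim_{k\to\infty}\Gamma_1(k,\lceil tk\rceil)=\sqrt{t+1}.$$

*(ii) For $0<p<1$ and $t\ge t_0(p)$, every limit point of $\Gamma_p(k,\lceil tk\rceil)$ as $k\to\infty$ lies in*
$$\big[\,t^{1-p/2}+1-C_pt^{-(2-p)(1-p)/4},\ \ t^{1-p/2}+1\,\big].$$

*(iii) For $0<p\le1$ and every integer $t\ge t_p$,*
$$\min_{k\ge1}\Gamma_p(k,tk)=\Gamma_p(1,t)=t^{1-p/2}.$$
*This covers every integer $t\ge2$ when $p\ge1/2$.*

If an integer $t$ satisfies $2\le t<t_p$, then $p<1/2$. In that case Theorem 11(c) shows that the bound of Theorem 5 is within a factor $(3/2)^{1/4}<1.11$ of the best bound independent of $k$.

## 4. Final Remark

The recovery conditions also hold for low-rank matrices, by the transfer argument of Oymak et al. [13]. Schatten-$p$ minimization under a linear map $\mathcal A$ recovers all matrices of rank at most $k$ if and only if every nonzero $Z\in\ker\mathcal A$ satisfies $\sum_{i\le k}\sigma_i(Z)^p<\sum_{i>k}\sigma_i(Z)^p$, where the $\sigma_i(Z)$ are the singular values [14]. Suppose that a kernel element with singular value decomposition $Z=U\operatorname{diag}(h)V^T$ violates this inequality. Then $h$ is a $k$-obstruction for the map $z\mapsto\mathcal A(U\operatorname{diag}(z)V^T)$. On $s$-sparse vectors, this map inherits the $p$-isometry bounds of $\mathcal A$ on matrices of rank at most $s$. So Theorems 5, 7 and 9 apply with rank in place of sparsity, and they improve the corresponding conditions of [4, 5] in their original setting.

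Some cases remain open. The values of $k_0$ supplied by Lemma 6 are very large, so Theorem 5 is the statement to use for moderate $k$. For $p<1$ and fixed $t$, we have not determined the large-$k$ threshold exactly.

We also do not claim that $\sqrt{t+1}$ is optimal for $p=1$ and $t<18$. In that range, the proof of Theorem 11(b) can be run with $\kappa=u_0/\sqrt{18}$, where $u_0\approx1.717$ is the value for $t=18$. It gives $\Gamma_1(k,tk)\le\sqrt{19}\,f(u_0\sqrt{t/18})/f(u_0)$, which is below $1.89$ at $t=2$. As $k\to\infty$, the optimal bound on $\delta_{2k}$ therefore lies between $2-\sqrt3\approx0.268$ and $0.308$. The condition of [4] corresponds to $3-2\sqrt2\approx0.172$.
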